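\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^{*}}
\newcommand{\wt}{\widehat\theta_\beta}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\textbf{Wald-type Tests based on Minimum Density Power Divergence
Estimators: the Sharp Condition on the Numbers of Parameters and Restrictions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wald-type statistics built on minimum density power divergence estimators have a
chi-square null limit when the number $p$ of parameters and the number $r$ of
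restrictions are fixed. In this paper both may grow with the sample size $n$. For
any sequence of models with $p=o(n)$ that satisfies dimension-free regularity
conditions, we prove that the chi-square approximation holds for all smooth systems
of $r$ restrictions if and only if $p^2=o(n\sqrt r)$. No convexity is assumed and no
logarithmic factor is lost. For $p=o(n^{2/3})$ we also find the distribution of the
statistic when this condition fails, and we give a corrected statistic that is
asymptotically chi-square for every $r$. Local powers are obtained, and the results
are illustrated in the normal linear and logistic models.
\end{abstract}

\section{Introduction}

\citet{BMMP} used the minimum density power divergence estimator (MDPDE) of
\citet{BHHJ} to construct a family of robust Wald-type tests, indexed by a tuning
parameter $\beta\ge0$. Their main theorem says that, under a null hypothesis given
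by $r$ smooth restrictions on a $p$-dimensional parameter, the statistic converges
in law to $\chi^2_r$. The influence functions of these tests were studied by
\citet{GMMP}, and the theory was carried over to logistic regression and to
non-homogeneous data by \citet{Blogit,Bnonhom}. In all these papers $p$ and $r$ are
fixed.

In many applications, however, $p$ and $r$ are not small. For general estimators
with growing $p$, the usual limit laws have been established under $p^5=o(n)$
\citep{FanPeng}, under $p^3=o(n)$ \citep{Spokoiny}, and under $p^2=o(n)$ up to
logarithms \citep{HeShao,GaussNagler}. Larger dimensions have been reached in more
special situations. \citet{Portnoy85} and \citet{Mammen} allow $p^{3/2}=o(n)$, up to
logarithms, for M-estimators of linear regression coefficients. \citet{HMZX} find
exact thresholds for several likelihood ratio tests on normal means and covariance
matrices.

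Two works are closest to this one. For maximum likelihood in exponential families,
\citet{Portnoy88} showed that $p^2=o(n)$ may be needed for a single coordinate,
whereas $p^{3/2}=o(n)$ is enough for the likelihood ratio test of a simple
hypothesis. \citet{Lin} showed that a scalar function of a general Z-estimator is
asymptotically normal after a jackknife correction when $p^{3/2}=o(n)$ up to
logarithms. These results concern the two extreme cases $r=1$ and $r=p$.

Here we treat general smooth models, nonlinear composite hypotheses and all
$1\le r\le p$. We show that the theorem of \citet{BMMP} remains true whenever
\begin{equation}\label{thr}
\frac{p^2}{n\sqrt r}\longrightarrow0 .
\end{equation}
The condition cannot be weakened in \emph{any} of the models considered: if it
fails, the chi-square approximation fails for some smooth system of $r$ true
restrictions. To our knowledge this characterization is new even for the classical
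Wald test, which is the case $\beta=0$. Its two ends are the two rates of
\citet{Portnoy88}. We also identify the cause of the failure and remove it for
$p=o(n^{2/3})$.

Section~\ref{sec:not} contains the notation, the assumptions and an expansion of the
MDPDE. Simple hypotheses are treated in Section~\ref{sec:simple}. The main result,
Theorem~\ref{th:main}, is in Section~\ref{sec:comp}, along with the corrected test
and two regression models. Section~\ref{sec:concl} comments on the scope of the
results. All proofs are collected in the Appendix.

\section{Notation, Assumptions and the Estimator}\label{sec:not}

Let $\{f_\theta:\theta\in\Theta\subset\R^p\}$ be a family of densities with respect
to a measure $\mu$, and let $X,X_1,\dots,X_n$ be independent with density $f_{\ts}$.
The sample space, the model, $p$ and $\ts$ may depend on $n$, while $\beta$ is
fixed. The MDPDE is the M-estimator associated with the loss
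\[
\ell_\theta(x)=\frac1{1+\beta}\int f_\theta^{1+\beta}d\mu-\frac1\beta f_\theta^\beta(x)
\quad(\beta>0),\qquad \ell_\theta(x)=-\log f_\theta(x)\quad(\beta=0).
\]
Its estimating equation is
\begin{equation}\label{ee}
\sum_{i=1}^n\nabla\ell_\theta(X_i)=0 .
\end{equation}
With $\xi_\theta=\int f_\theta^\beta\,\nabla f_\theta\,d\mu$, put
\[
J(\theta)=\int f_\theta^{\beta-1}\nabla f_\theta\nabla f_\theta^T\,d\mu,\qquad
K(\theta)=\int f_\theta^{2\beta-1}\nabla f_\theta\nabla f_\theta^T\,d\mu
-\xi_\theta\xi_\theta^T,
\]
and $\Sigma(\theta)=J^{-1}(\theta)K(\theta)J^{-1}(\theta)$. For a fixed regular
model, (\ref{ee}) has a consistent sequence of roots $\wt$, and $\sqrt n(\wt-\ts)$
is asymptotically $N_p(0,\Sigma(\ts))$ \citep{BHHJ}.

We write $\|\cdot\|$ for the Euclidean and operator norms and $e_j$ for the
coordinate vectors. The $k$th derivative of a map $F$ is $D^kF[u_1,\dots,u_k]$. The
norm of a multilinear map is the supremum of the norm of its value over unit
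arguments. The expectation $E$ and the $L^s$ norm $\|\cdot\|_s$ refer to the true
distribution. For vectors and matrices, $O_p$ refers to the norm. The letters $c,C$
denote positive constants that do not depend on $n$. A function of $\theta$ written
without its argument is evaluated at $\ts$. Finally,
\[
\eps=\sqrt{p/n},\qquad \Delta(W,W')=\sup_{t}|P(W\le t)-P(W'\le t)| .
\]

Throughout the paper we assume that $p=o(n)$, and that there are constants
$\Lambda,\varrho>0$, independent of $n$, for which the following conditions hold on
the ball $\B=\{\theta:\|\theta-\ts\|\le\varrho\}\subset\Theta$.

\begin{enumerate}
\item[(A1)] Almost surely $\theta\mapsto\ell_\theta(X)$ is twice continuously
differentiable. The usual identities $E\nabla\ell_{\ts}(X)=0$,
$E\nabla^2\ell_{\ts}(X)=J$ and $\operatorname{Cov}\nabla\ell_{\ts}(X)=K$ hold.

\item[(A2)] The matrices $J(\theta)$, $K(\theta)$ and
$H(\theta)=E\nabla^2\ell_\theta(X)$ have continuous derivatives of orders $0,1,2$
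with norms at most $\Lambda$. The eigenvalues of $J(\theta)$ and $K(\theta)$ are at
least $1/\Lambda$.

\item[(A3)] For all unit vectors $u$, all $\theta,\theta'\in\B$ and
$2\le s\le 2p+2$,
\begin{gather}
\|u^T\nabla\ell_{\ts}(X)\|_4\le\Lambda,\nonumber\\
\Big\|\sup_{\vartheta\in\B}|u^T\nabla^2\ell_\vartheta(X)u|\Big\|_s\le\Lambda s,\label{env}\\
\big\|u^T\{\nabla^2\ell_\theta(X)-\nabla^2\ell_{\theta'}(X)\}u\big\|_s
\le\Lambda s^{3/2}\|\theta-\theta'\|.\label{lip}
\end{gather}
\end{enumerate}

Condition (A3) concerns one direction at a time, as do the assumptions of
\citet{Spokoiny}, \citet{MBM} and \citet{Lin}. The factors $s$ and $s^{3/2}$ are the
growth rates of the moments of products of two and of three sub-Gaussian variables.

Let $\eta(x)=-J^{-1}\nabla\ell_{\ts}(x)$ be the influence function, let
$A(x)=\nabla^2\ell_{\ts}(x)-J$, and let a bar denote a sample mean. We need the two
$\R^p$-valued bilinear maps
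\[
T_\theta[u,u']=\frac{d}{dt}E_\theta\nabla^2\ell_{\theta+tu}(X)\,u'\Big|_{t=0},\qquad
\Gamma_\theta[u,u']=E_\theta\big\{\nabla^2\ell_\theta(X)u\;\nabla\ell_\theta(X)^Tu'\big\}.
\]
At $\theta=\ts$ they exist and are bounded, by (A2) and (A3).

\begin{theorem}\label{th:est}
There is a constant $\varrho_0>0$ such that, with probability tending to one,
(\ref{ee}) has exactly one root $\wt$ within distance $\varrho_0$ of $\ts$, and this
root minimizes $\sum_i\ell_\theta(X_i)$ over that ball. Moreover
$\wt-\ts=O_p(\eps)$ and
\begin{equation}\label{exp}
\wt-\ts=\bar\eta-J^{-1}\big\{\bar A\bar\eta+\tfrac12T[\bar\eta,\bar\eta]\big\}+O_p(\eps^3).
\end{equation}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

From now on $\wt$ is this root. Every consistent sequence of roots agrees with it
with probability tending to one. The form of (\ref{exp}) is classical
\citep{CoxSnell,RSU}. What matters here is that the remainder is
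$O_p\{(p/n)^{3/2}\}$ in Euclidean norm, with no logarithm, for all $p=o(n)$.

\section{The Simple Null Hypothesis}\label{sec:simple}

Consider first $H_0:\theta=\theta_0$ against $H_1:\theta\ne\theta_0$.

\begin{definition}[\citealp{BMMP}]
The Wald-type statistic for this problem is
$W_n^0=n(\wt-\theta_0)^T\Sigma^{-1}(\theta_0)(\wt-\theta_0)$.
\end{definition}

The next theorem covers the null hypothesis and local alternatives together. We
write $\chi^2_r(\lambda)$ for a chi-square variable with $r$ degrees of freedom and
non-centrality parameter $\lambda$.

\begin{theorem}\label{th:simple}
If $p=o(n^{2/3})$ and $n\|\ts-\theta_0\|^2=O(\sqrt p)$, then
\[
\Delta\big(W_n^0,\chi^2_p(\lambda_n)\big)\to0,\qquad
\lambda_n=n(\ts-\theta_0)^T\Sigma^{-1}(\theta_0)(\ts-\theta_0).
\]
In particular $\Delta(W_n^0,\chi_p^2)\to0$ under $H_0$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{example}
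Take $\beta=0$ in an exponential family with its natural parameter. Then
$\nabla^2\ell_\theta=H(\theta)=J(\theta)=K(\theta)$ is not random. Conditions
(A1)--(A3) hold if, uniformly on $\B$, all unit linear combinations of the
sufficient statistic have variances in $[c,C]$ and bounded third and fourth
cumulants. In this case Theorem~\ref{th:simple} has the range of \citet{Portnoy88}.
\end{example}

\section{The Composite Null Hypothesis}\label{sec:comp}

We now test $H_0:m(\theta)=0$ against $H_1:m(\theta)\neq0$, where $m$ takes values
in $\R^r$ and $1\le r\le p$. Both $m$ and $r$ may depend on $n$. Let
$M(\theta)=\partial m^T(\theta)/\partial\theta$, a $p\times r$ matrix. We call the
restrictions \emph{regular} if, uniformly in $n$ and $\theta\in\B$, the derivatives
of $m$ of orders $1,2,3$ are continuous and bounded, and the eigenvalues of
$M^T(\theta)M(\theta)$ are bounded away from zero.

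\begin{definition}[\citealp{BMMP}]
Put $N(\theta)=\{M^T(\theta)\Sigma(\theta)M(\theta)\}^{-1/2}$ and
$S_n=\sqrt n\,N(\wt)m(\wt)$. The Wald-type statistic is
\[
W_n=\|S_n\|^2=n\,m^T(\wt)\big[M^T(\wt)\Sigma(\wt)M(\wt)\big]^{-1}m(\wt).
\]
\end{definition}

\begin{theorem}\label{th:main}
Consider any sequence of models satisfying (A1)--(A3) with $p=o(n)$, and any
sequence $1\le r\le p$. The following statements are equivalent.
\begin{enumerate}
\item[i)] $p^2/(n\sqrt r)\to0$.
\item[ii)] $\Delta(W_n,\chi^2_r)\to0$ for every regular sequence of $r$ restrictions
with $m(\ts)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Thus a test of many restrictions tolerates more parameters than a test of a few. For
instance, $r\asymp\sqrt n$ restrictions may be tested with $p=o(n^{5/8})$.

To describe a given hypothesis beyond (\ref{thr}), we need the leading bias of
$S_n$. With all matrices and derivatives evaluated at $\theta$, let
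$G=NM^TJ^{-1}$ and
\begin{align}
Q_\theta[u,u']&=\tfrac12N\,D^2m[u,u']+DN[u]\,M^Tu'-\tfrac12G\,T_\theta[u,u'],\nonumber\\
b(\theta)&=\frac1{\sqrt n}\sum_{j=1}^p
\big\{G\,\Gamma_\theta[J^{-1}e_j,e_j]+Q_\theta[\Sigma e_j,e_j]\big\}.\label{bias}
\end{align}
We also put $d=\sqrt n\,N(\ts)m(\ts)$. The null hypothesis is $d=0$, and the local
alternatives are those with $\|d\|^2=O(\sqrt r)$.

\begin{theorem}\label{th:nc}
Let the restrictions be regular, $p=o(n^{2/3})$ and $\|d\|^2=O(\sqrt r)$. Then
$\|b\|\le Cp/\sqrt n$ and
\[
\Delta\big(W_n,\chi^2_r(\|d+b\|^2)\big)\to0 .
\]
Under $H_0$, therefore, $\Delta(W_n,\chi^2_r)\to0$ if and only if
$\|b\|^2=o(\sqrt r)$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The function $b(\theta)$ is determined by the model and the hypothesis, so it can be
estimated and subtracted.

\begin{definition}
The corrected Wald-type statistic is $W_n^c=\|S_n-b(\wt)\|^2$.
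\end{definition}

\begin{theorem}\label{th:corr}
In addition to the assumptions of Theorem~\ref{th:nc}, suppose that $T_\theta$ and
$\Gamma_\theta$ exist and are Lipschitz on $\B$, uniformly in $n$. Then, for every
sequence $1\le r\le p$,
\[
\Delta\big(W_n^c,\chi^2_r(\|d\|^2)\big)\to0 .
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Let $\chi^2_{r,\alpha}$ be the upper $\alpha$ point of $\chi^2_r$. For
$p=o(n^{2/3})$ the corrected test has local power
$P\{\chi^2_r(\|d\|^2)>\chi^2_{r,\alpha}\}+o(1)$, as in fixed dimension. Under
(\ref{thr}) the same is true of $W_n$, because then
$\|d+b\|^2=\|d\|^2+o(\sqrt r)$. For $r=1$, Theorem~\ref{th:corr} is an analytic
counterpart of the jackknife result of \citet{Lin}.
\end{remark}

\begin{remark}\label{rem:emp}
The proofs use the loss only through (A1)--(A3), so Theorem~\ref{th:main} holds for
any M-estimator satisfying these conditions. It also holds if $J(\theta)$ and
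$K(\theta)$ are replaced in $W_n$ by the sample means of continuous symmetric matrix
functions $j_\theta(X_i)$ and $k_\theta(X_i)$. For this we require that $j_\theta$
and $k_\theta$ satisfy (\ref{env}) and (\ref{lip}) in place of
$\nabla^2\ell_\theta$, and that their expectations equal $J$ and $K$ at $\ts$ and
satisfy (A2). The details are at the end of the Appendix.
\end{remark}

We now consider two regression models. In both, $X=(z,y)$, and the covariate vector
satisfies $Ezz^T=I$ and $\|u^Tz\|_s\le C\sqrt s$ for unit $u$ and $s\ge2$. The law
of $z$ is absorbed into $\mu$, so $f_\theta$ is the conditional density of $y$. By
Remark~\ref{rem:emp}, Theorem~\ref{th:main} also applies when integrals over $z$ are
replaced by sample averages in the usual conditional version of the test.

\subsection{The Normal Linear Model}

Let $y=z^T\gamma+\sigma e$, where $e$ is standard normal and independent of
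$z\in\R^{p-1}$. Let $\theta=(\gamma,\sigma)$, $\sigma^*=1$ and $\beta>0$. Then
$\ell_\theta=F(y-z^T\gamma,\sigma)$, where
\[
F(t,\sigma)=(2\pi)^{-\beta/2}\sigma^{-\beta}
\big\{(1+\beta)^{-3/2}-\beta^{-1}\exp(-\beta t^2/2\sigma^2)\big\}.
\]
This loss is not convex. Each partial derivative of $F$ is bounded for
$1/2\le\sigma\le3/2$. Hence, for unit vectors $u_i$ with $\gamma$-components
$\tilde u_i$,
\begin{equation}\label{prod}
\sup_{\theta\in\B}|D^k\ell_\theta[u_1,\dots,u_k]|\le C\prod_{i=1}^k(1+|z^T\tilde u_i|),
\qquad 1\le k\le4 .
\end{equation}
This permits differentiation under the expectation, and with H\"older's inequality
it gives (A1), (A3) and the bounds on $H$. The matrices $J(\theta)$ and $K(\theta)$
are diagonal, with entries that are smooth positive functions of $\sigma$ not
depending on $p$. The maps $T_\theta$ and $\Gamma_\theta$ combine moments of $z$ of
order at most three with smooth functions of $\sigma$. So all the theorems apply.

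Consider the linear hypothesis $H_0:\gamma_1=\dots=\gamma_{r-1}=0,\ \sigma=1$. The
first $r-1$ coordinates of $b$ vanish by the symmetry $e\mapsto-e$. To find the last
one, put $a(\sigma)=EF_{tt}(e,\sigma)$ and $k(\sigma)=EF_t^2(e,\sigma)$. The
$\gamma$-component of $\eta$ is $F_t(e,1)z/a(1)$. Up to $O(1)$, the
$\sigma$-components of $EA(X)\eta(X)$ and $ET[\eta(X),\eta(X)]$ are therefore
$-pk'/(2a)$ and $pa'k/a^2$, evaluated at $\sigma=1$. Thus
\[
\sqrt n\,b_r=\frac{p\,(k/a)'(1)}{2\sqrt{K_{\sigma\sigma}}}+O(1).
\]
Gaussian integration gives
\[
\frac{k(\sigma)}{a(\sigma)}=\frac{(2\pi)^{-\beta/2}}{\sigma^{\beta+2}}
\Big(\frac{\sigma^2+\beta}{\sigma^2+2\beta}\Big)^{3/2},\qquad
K_{\sigma\sigma}=(2\pi)^{-\beta}v_\beta,
\]
where $v_\beta=(4\beta^2+2)(1+2\beta)^{-5/2}-\beta^2(1+\beta)^{-3}$. Consequently
$\|b\|^2=c_\beta^2p^2/n+o(1)$, with
\[
c_\beta=\frac1{2\sqrt{v_\beta}}\Big(\frac{1+\beta}{1+2\beta}\Big)^{3/2}
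\Big\{\beta+2-\frac{3\beta}{(1+\beta)(1+2\beta)}\Big\}>0 .
\]
So, for $p=o(n^{2/3})$, condition (\ref{thr}) is already necessary for this linear
hypothesis. For example $c_{0.5}\approx0.96$. With $\beta=0.5$, $r=1$ and
$p\sim\sqrt n$, a nominal $5\%$ test based on $W_n$ has limiting level about $0.16$,
while the test based on $W_n^c$ has limiting level $0.05$.

\subsection{The Logistic Model}

Let $y\in\{0,1\}$ with $P(y=1\mid z)=\{1+\exp(-z^T\theta)\}^{-1}$, let
$\|\ts\|\le C$, and let $\beta\ge0$. The loss is a function of $(z^T\theta,y)$ plus
the expectation of a function of $z^T\theta$. Both functions have bounded
derivatives of every positive order in $z^T\theta$, so (\ref{prod}) holds with
$\tilde u_i=u_i$. Differentiation under the expectation bounds the required
derivatives of $J$, $K$, $T_\theta$ and $\Gamma_\theta$ in the same way.

Both $J(\theta)$ and $K(\theta)$ dominate a matrix $E\{w(z^T\theta)zz^T\}$ with $w$
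positive and continuous. For $K$ this follows by keeping only the conditional
covariance given $z$. For a large constant $L$, the Cauchy--Schwarz and Chebyshev
inequalities give $E(u^Tz)^21\{|z^T\theta|\le L\}\ge1/2$ for all unit $u$ and
$\theta\in\B$. This proves the lower bounds in (A2), and again all the theorems
apply.

\section{Concluding Remarks}\label{sec:concl}

The chi-square calibration of the Wald-type tests of \citet{BMMP} is valid for all
regular hypotheses exactly when $p^2=o(n\sqrt r)$. This condition is the same for
all fixed $\beta$ for which the assumptions hold. After an explicit correction the
calibration is valid for $p=o(n^{2/3})$, whatever the number of restrictions.

Our moment and smoothness assumptions are stronger than those needed for a fixed
model. As in the fixed-dimensional theory, the results concern the consistent root
of the estimating equation; they apply to the global minimizer whenever it is
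consistent. We do not claim that $n^{2/3}$ is the limit for corrected statistics, and
we have not treated $p$ proportional to $n$.

\section*{Appendix}

Let $P_n$ be the empirical measure, $P$ the law of $X$, and
$\cE(\theta)=(P_n-P)\nabla^2\ell_\theta$, so that $\cE(\ts)=\bar A$. The first lemma
shows that $\cE$ varies by only $O_p(\eps^2)$ over a ball of radius $O(\eps)$. It
combines a truncation with the standard Bernstein and chaining arguments.

\begin{lemma}\label{lem:hess}
If $p\le n$ and $0<\rho\le\varrho$, then
\[
E\|\cE(\ts)\|\le C\eps,\qquad
E\sup_{\|\theta-\ts\|\le\rho}\|\cE(\theta)-\cE(\ts)\|\le C\eps(\rho+\eps).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a maximal inequality.} Let $q=2p$, and suppose that
\begin{equation}\label{bern}
P|\phi|^s\le s!\,\sigma^2\tau^{s-2},\qquad s=2,\dots,q.
\end{equation}
The number $E\{n(P_n-P)\phi\}^q/q!$ is the coefficient of $t^q$ in
\[
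\Big\{1+\sum_{s=2}^q\frac{t^s}{s!}P(\phi-P\phi)^s\Big\}^n .
\]
Centering multiplies the $s$th absolute moment by at most $2^s$. Hence, for
$0<t\le1/(4\tau)$,
\[
E\{n(P_n-P)\phi\}^q\le q!\,t^{-q}\exp(8n\sigma^2t^2).
\]
The choice $t=\min\{1/(4\tau),\sqrt{q/n}/\sigma\}$ gives
$\|(P_n-P)\phi\|_q\le C(\sigma\eps+\tau\eps^2)$. For a family of at most $L^p$
functions satisfying (\ref{bern}), it follows that
\begin{equation}\label{max}
E\max_\phi|(P_n-P)\phi|\le CL^{1/2}(\sigma\eps+\tau\eps^2).
\end{equation}
Let $\mathcal U$ be a $1/4$-net of the unit sphere with at most $9^p$ points. Every
symmetric matrix $B$ satisfies $\|B\|\le2\max_{u\in\mathcal U}|u^TBu|$. By
(\ref{env}) and $s^s\le e^ss!$, the functions $u^T\nabla^2\ell_{\ts}u$ satisfy
(\ref{bern}) with $\sigma=\tau=C$. This proves the first assertion.

\emph{Step 2: large values.} Put
$F_u=\sup_{\theta\in\B}|u^T\nabla^2\ell_\theta u|$ and
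$\phi_u=F_u1\{F_u>1/\eps\}$. For $1\le s\le q$,
\[
P\phi_u^s\le\eps^2PF_u^{s+2}\le s!\,C^s\eps^2 .
\]
So $P\phi_u\le C\eps^2$, and (\ref{bern}) holds with $\sigma=C\eps$ and $\tau=C$.
Therefore $E\max_{u\in\mathcal U}(P_n+P)\phi_u\le C\eps^2$. The contribution of the
set $\{F_u>1/\eps\}$ to $|u^T\{\cE(\theta)-\cE(\ts)\}u|$ is at most
$2(P_n+P)\phi_u$, for all $\theta$ simultaneously.

\emph{Step 3: the remaining values.} Put
$\phi_{u,\theta}=u^T\nabla^2\ell_\theta u\,1\{F_u\le1/\eps\}$. If
$\|\theta-\theta'\|\le t$, then by (\ref{lip})
\[
\|\phi_{u,\theta}-\phi_{u,\theta'}\|_s\le\min\{2/\eps,\ \Lambda ts^{3/2}\}
\le C\eps^{-1/3}t^{2/3}s .
\]
The $s$th absolute moment of this difference is thus at most
$(\Lambda ts^{3/2})^2(C\eps^{-1/3}t^{2/3}s)^{s-2}$. So (\ref{bern}) holds with
$\sigma=Ct$ and $\tau=C\eps^{-1/3}t^{2/3}$.

For $j\ge0$ take a $2^{-j}\rho$-net of the ball of radius $\rho$ with at most
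$(3\cdot2^j)^p$ points, the net for $j=0$ being $\{\ts\}$. Join each point of the
$j$th net to a nearest point of the previous one. Apply (\ref{max}) to these links
and to all $u\in\mathcal U$, with $L=27\cdot2^j$ and $t=2^{1-j}\rho$. By continuity
in $\theta$,
\begin{align*}
E\max_{u\in\mathcal U}\sup_{\|\theta-\ts\|\le\rho}
|(P_n-P)(\phi_{u,\theta}-\phi_{u,\ts})|
&\le C\sum_{j\ge1}2^{j/2}\big(2^{-j}\rho\eps+2^{-2j/3}\rho^{2/3}\eps^{5/3}\big)\\
&\le C(\rho\eps+\eps^3).
\end{align*}
In the last step we used $\rho^{2/3}\eps^{5/3}=(\rho\eps)^{2/3}(\eps^3)^{1/3}$.
Together with Step 2 this proves the second assertion.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:est}:}
Let $\varrho_0=\min\{\varrho,1/(2\Lambda^2)\}$. On the ball of this radius
$H(\theta)\ge I/(2\Lambda)$. By Lemma~\ref{lem:hess}, with probability tending to
one $P_n\nabla^2\ell_\theta\ge I/(4\Lambda)$ on the whole ball. Also
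$E\|P_n\nabla\ell_{\ts}\|^2=\operatorname{tr}(K)/n\le\Lambda\eps^2\to0$. By strong
convexity, with probability tending to one the minimizer over the ball is interior
and is the only stationary point, and $\delta=\wt-\ts$ satisfies
$\|\delta\|\le4\Lambda\|P_n\nabla\ell_{\ts}\|$. Thus $\delta$ and $\bar\eta$ are
$O_p(\eps)$.

Now use (A2), and Lemma~\ref{lem:hess} with $\rho$ a large multiple of $\eps$:
\begin{align*}
0&=-J\bar\eta+\int_0^1\{H(\ts+t\delta)+\cE(\ts+t\delta)\}\delta\,dt\\
&=-J\bar\eta+J\delta+\tfrac12T[\delta,\delta]+\bar A\delta+O_p(\eps^3).
\end{align*}
Since $\bar A=O_p(\eps)$, we obtain $\delta=\bar\eta+O_p(\eps^2)$. Substituting this
in the two second order terms gives (\ref{exp}). \qed

\bigskip
Next we expand the statistic. Put $Y_i=NM^T\eta(X_i)$ and $Z=n^{-1/2}\sum_iY_i$. The
$Y_i$ have mean zero and covariance matrix $I_r$, and $\|v^TY_i\|_4\le C$ for unit
vectors $v\in\R^r$. Define
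\[
h(x,x')=-GA(x)\eta(x')+Q[\eta(x),\eta(x')],\qquad
U=n^{-3/2}\sum_{i\ne j}h(X_i,X_j).
\]
Comparison with (\ref{bias}) shows that $b=n^{-1/2}Eh(X,X)$.

\begin{lemma}\label{lem:exp}
Let the restrictions be regular and $\|d\|^2=O(\sqrt r)$. Put
$\kappa=p^{3/2}/n+\sqrt r\,\|m(\ts)\|$. Then $\|b\|\le Cp/\sqrt n$ and
\begin{equation}\label{S}
S_n=d+b+Z+U+O_p(\kappa).
\end{equation}
Moreover, for any non-random $a\in\R^r$ and any random vector $R=O_p(\kappa)$,
\begin{equation}\label{sq}
\|a+Z+U+R\|^2=\|a+Z\|^2+O_p\big\{(\eps+\kappa)(\sqrt r+\|a\|)+\kappa^2\big\}.
\end{equation}
The same holds if the function $N(\theta)$ is replaced everywhere by the constant
$N(\ts)$.
\end{lemma}

\begin{proof}
\emph{Step 1: moments of $h$.} The matrix
$\Omega(\theta)=M^T(\theta)\Sigma(\theta)M(\theta)$ has eigenvalues in $[c,C]$ and
two bounded derivatives on $\B$. The same is true of $N(\theta)$, as one sees by
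differentiating
\begin{equation}\label{root}
\Omega^{-1/2}=\frac2\pi\int_0^\infty(\Omega+t^2I)^{-1}dt .
\end{equation}
Hence $\|Q\|\le C$. For a unit vector $v\in\R^r$, (A3) and polarization now give
\begin{equation}\label{w}
v^Th(x,x')=w_v(x)^T\eta(x'),\qquad Ew_v(X)=0,\qquad
\sup_{\|u\|=1}\|u^Tw_v(X)\|_4\le C .
\end{equation}
In particular $h$ has mean zero in each argument when the other is fixed. By
Minkowski's inequality, $E\|w_v(X)\|^4$ and $E\|\eta(X)\|^4$ are at most $Cp^2$.
Conditioning on $X_1$ in the first bound below, and using the Cauchy--Schwarz
inequality in the second, we get
\begin{equation}\label{hm}
\|v^Th(X_1,X_2)\|_4\le C\sqrt p,\qquad \|v^Th(X_1,X_1)\|_2\le Cp .
\end{equation}
If $\phi,\psi$ are real functions of $L^2(P)$ norm at most one, the vectors
$P(\phi w_v)$ and $P(\psi\eta)$ have bounded norms. Thus
\begin{equation}\label{op}
|E\{\phi(X_1)\psi(X_2)\,v^Th(X_1,X_2)\}|\le C .
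\end{equation}
The second bound in (\ref{hm}) gives $\|b\|\le Cp/\sqrt n$ and
\begin{equation}\label{diag}
E\Big\|n^{-3/2}\sum_ih(X_i,X_i)-b\Big\|^2\le Crp^2/n^2\le C\kappa^2 .
\end{equation}

\emph{Step 2: proof of (\ref{S}).} We have $m=m(\ts)=O(r^{1/4}n^{-1/2})=O(\eps)$.
With $\delta=\wt-\ts$, Taylor's formula gives
\begin{align*}
N(\wt)m(\wt)={}&Nm+DN[\delta]m+NM^T\delta\\
&+\tfrac12ND^2m[\delta,\delta]+DN[\delta]M^T\delta+O_p(\eps^3).
\end{align*}
Insert (\ref{exp}) and multiply by $\sqrt n$. Since $\sqrt n\,\eps^3=p^{3/2}/n$,
\[
S_n=d+\sqrt n\,DN[\bar\eta]m+Z+n^{-3/2}\sum_{i,j}h(X_i,X_j)+O_p(\kappa).
\]
Each of the $r$ coordinates of $\sqrt n\,DN[\bar\eta]m$ has second moment at most
$C\|m\|^2$, so this vector is $O_p(\kappa)$. Now (\ref{diag}) yields (\ref{S}).

\emph{Step 3: proof of (\ref{sq}).} Terms of $U$ with different unordered pairs of
indices are uncorrelated. By (\ref{hm}),
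\begin{equation}\label{U}
E(a^TU)^2\le C\eps^2\|a\|^2,\qquad E\|U\|^2\le Cr\eps^2\le C\kappa\sqrt r .
\end{equation}
The Cauchy--Schwarz inequality is too crude for $Z^TU$. Instead write
\[
Z^TU=n^{-2}\sum_{i,j,k\ \mathrm{distinct}}Y_k^Th(X_i,X_j)
+n^{-2}\sum_{i\ne j}g(X_i,X_j),
\]
where $g(X_1,X_2)=(Y_1+Y_2)^Th(X_1,X_2)$. In the first sum, terms with different
unordered triples of indices are uncorrelated. The first term on the right therefore
has second moment at most $6n^{-1}E\|h(X_1,X_2)\|^2\le Cr\eps^2$.

For the second term, $Eg=0$, and by (\ref{hm})
\[
Eg^2\le4\{E\|Y_1\|^4\,E\|h(X_1,X_2)\|^4\}^{1/2}\le Cr^2p .
\]
Furthermore $E(g\mid X_2)=\sum_{l=1}^rE\{Y_{1l}h_l(X_1,X_2)\mid X_2\}$. By
(\ref{op}) and duality, each summand has $L^2$ norm at most $C$. So
$\|E(g\mid X_2)\|_2\le Cr$, and likewise $\|E(g\mid X_1)\|_2\le Cr$. By the
Hoeffding decomposition the second term has second moment at most
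$C(r^2/n+r^2p/n^2)\le Cr\eps^2$.

Hence $Z^TU=O_p(\eps\sqrt r)$. Expand the square in (\ref{sq}) and use this bound,
(\ref{U}) and $\|Z\|+\|U\|=O_p(\sqrt r)$. This proves (\ref{sq}). For constant $N$
the proof is the same with $DN=0$.
\end{proof}

The last lemma deals with the leading term. Its martingale argument follows
\citet{Portnoy88}.

\begin{lemma}\label{lem:clt}
Let $a\in\R^r$ be non-random and $\omega^2=2r+4\|a\|^2$.
\begin{enumerate}
\item[i)] $\|a+Z\|^2=r+\|a\|^2+O_p(\omega)$. If $W=\|a+Z\|^2+o_p(\omega)$, then
$\Delta(W,\chi^2_r(\|a\|^2))\to0$.
\item[ii)] Let $\lambda,\lambda'\ge0$ be sequences with $\lambda'=O(\sqrt r)$. Then
$\Delta(\chi^2_r(\lambda),\chi^2_r(\lambda'))\to0$ if and only if
$\lambda-\lambda'=o(\sqrt r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_k=n^{-1/2}\sum_{i\le k}Y_i$ and $\zeta_i=2n^{-1/2}Y_i^T(a+Z_{i-1})$. Then
\[
\|a+Z_k\|^2-\|a\|^2-\frac{rk}{n}=\frac1n\sum_{i\le k}(\|Y_i\|^2-r)+\sum_{i\le k}\zeta_i .
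\]
The first term on the right has variance at most $Cr^2/n=o(\omega^2)$. The second is
a martingale with variance at most $4(\|a\|^2+r)$. Hence
$\operatorname{Var}\|a+Z_k\|^2\le C\omega^2$ and $E\|a+Z_k\|^4\le C\omega^4$ for
$k\le n$. This proves the first claim.

For the second claim we may pass to subsequences. If $\omega$ is bounded, we may
take $r$ constant and $a$ convergent, and Lyapunov's theorem applies to $Z$. Suppose
that $\omega\to\infty$. The conditional variances of the $\zeta_i$ add up to
$4n^{-1}\sum_i\|a+Z_{i-1}\|^2$. This sum has mean $\omega^2-2r/n$ and standard
deviation $O(\omega)$. Also $\sum_iE\zeta_i^4\le C\omega^4/n$. A martingale
difference array whose conditional variances add up to $1+o_p(1)$, and whose fourth
moments add up to $o(1)$, has asymptotically standard normal row sums
\citep[Corollary 3.1 and the remarks after it]{HH}. Thus $(W-r-\|a\|^2)/\omega$
converges in law to $N(0,1)$.

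In both cases the argument applies equally to Gaussian $Y_i$, for which $\|a+Z\|^2$
is exactly $\chi^2_r(\|a\|^2)$. The common limit is continuous, so the distribution
functions converge uniformly. This proves i).

For ii), if $\lambda/\sqrt r\to\infty$ along a subsequence, the distance tends to
one along it by Chebyshev's inequality. Otherwise we may assume that
$\lambda/\sqrt r\to l$ and $\lambda'/\sqrt r\to l'$, and that $r$ is constant or
tends to infinity. After subtracting $r$ and dividing by $\sqrt r$, the two
variables have continuous limit laws with means $l$ and $l'$. These laws coincide
exactly when $l=l'$.
\end{proof}

If $p=o(n^{2/3})$ and $\|d\|^2=O(\sqrt r)$, then
\begin{equation}\label{kap}
\kappa=O\big(p^{3/2}/n+r^{3/4}/\sqrt n\big)\to0 .
\end{equation}
In that case the error in (\ref{sq}) is $o_p(\omega)$, whatever the vector $a$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:simple}:}
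Take $m(\theta)=\theta-\theta_0$ and $r=p$. For large $n$ we have $\theta_0\in\B$,
and
\[
\sqrt n\,\{N(\theta_0)-N(\ts)\}(\wt-\theta_0)=O_p(\sqrt p\,\|\ts-\theta_0\|)=O_p(\kappa).
\]
Lemma~\ref{lem:exp} with constant $N$, (\ref{kap}) and Lemma~\ref{lem:clt}~i) give
$\Delta(W_n^0,\chi^2_p(\|d+b\|^2))\to0$. Here $\|b\|^2\le Cp^2/n=o(\sqrt p)$ and
$\|d\|^2=\lambda_n\{1+o(1)\}=O(\sqrt p)$. So $\|d+b\|^2=\lambda_n+o(\sqrt p)$, and
Lemma~\ref{lem:clt}~ii) completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:main}:}
Assume i). Since $r\le p$, we have $p=o(n^{2/3})$. Lemma~\ref{lem:exp}, (\ref{kap})
and Lemma~\ref{lem:clt}~i) give $\Delta(W_n,\chi^2_r(\|b\|^2))\to0$. As
$\|b\|^2\le Cp^2/n=o(\sqrt r)$, statement ii) follows from Lemma~\ref{lem:clt}~ii).

Now suppose that ii) holds and i) fails. Pass to a subsequence along which
$p^2\ge cn\sqrt r$, and along which either $r\ge cn^{2/3}$ or $r=o(n^{2/3})$. Let
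$\Pi$ be the $r\times p$ matrix that selects the first $r$ coordinates, and put
\[
t(\theta)=\Sigma^{-1/2}(\ts)(\theta-\ts),\qquad m_0(\theta)=\Pi\,t(\theta).
\]
The restrictions $m_0$ are regular and vanish at $\ts$.

\emph{Case 1: $r\ge cn^{2/3}$.} We use the fact that a Wald statistic depends on how
the hypothesis is written \citep{GV}. Let $m_1=\exp(\|m_0\|^2/2)\,m_0$. Its Jacobian
is that of $m_0$ multiplied on the left by $\exp(\|m_0\|^2/2)(I+m_0m_0^T)$. So $m_1$
is regular, and the two statistics satisfy
\[
W_n^{(1)}=\frac{W_n^{(0)}}{(1+\|m_0(\wt)\|^2)^2}.
\]
By ii), $(W_n^{(0)}-r)/\sqrt{2r}$ converges in law to $N(0,1)$. Also
$cW_n^{(0)}/n\le\|m_0(\wt)\|^2\le C$. Hence, with probability tending to one,
\[
W_n^{(0)}-W_n^{(1)}\ge cr^2/n\ge c_1\sqrt{2r}
\]
for a constant $c_1>0$. With $\Phi$ the standard normal distribution function, it
follows that $\liminf P(W_n^{(1)}\le r)\ge\Phi(c_1)>1/2$. This contradicts ii) for
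$m_1$.

\emph{Case 2: $r=o(n^{2/3})$.} Now $r^2/p^2\le r^{3/2}/(cn)\to0$. Let
$m_2(\theta)=m_0(\theta)+c_2\|t(\theta)\|^2e_1$. For a small constant $c_2>0$ these
restrictions are regular. At $\ts$, the systems $m_0$ and $m_2$ have the same $M$,
and both have $\Omega=N=I$, so that $DN=-\frac12D\Omega$.

Write $\tilde\eta=\Sigma^{-1/2}\eta(X)$, which has covariance matrix $I_p$. Passing
from $m_0$ to $m_2$ adds $2c_2\{e_1(\Pi\tilde\eta)^T+\Pi\tilde\eta\,e_1^T\}$ to
$D\Omega[\eta(X)]$. It therefore adds
\[
c_2\big\{\|\tilde\eta\|^2e_1-\|\Pi\tilde\eta\|^2e_1-\tilde\eta_1\Pi\tilde\eta\big\}
\]
to $h(X,X)$, and it adds $c_2(p-r-1)e_1/\sqrt n$ to $b$. Since $r=o(p)$, along a
further subsequence one of the two systems has
\[
\lambda:=\|b\|^2\ge cp^2/n\ge c'\sqrt r .
\]
For this system apply Lemma~\ref{lem:exp} with $a=b$. Here
$\kappa=p^{3/2}/n\le C\eps\sqrt\lambda$ and
$\kappa\sqrt r=(p^2/n)\sqrt{r/p}=o(\lambda)$. As $\lambda\ge c'\sqrt r\ge c'$, every
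error term in (\ref{sq}) is $o_p(\lambda)$. So
\[
W_n=\|b+Z\|^2+o_p(\lambda).
\]
If $\lambda/\sqrt r\to\infty$ along a subsequence, then Lemma~\ref{lem:clt}~i) gives
$W_n=r+\lambda\{1+o_p(1)\}$, and $\Delta(W_n,\chi^2_r)\to1$ along it. Otherwise
$\lambda\asymp\sqrt r$, so the error is $o_p(\omega)$ and
$\Delta(W_n,\chi^2_r(\lambda))\to0$. Then $\Delta(W_n,\chi^2_r)\not\to0$ by
Lemma~\ref{lem:clt}~ii). Either way ii) is contradicted. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:nc}:}
Apply Lemma~\ref{lem:exp}, (\ref{kap}) and Lemma~\ref{lem:clt}~i) with $a=d+b$. The
last statement follows from Lemma~\ref{lem:clt}~ii) with $\lambda'=0$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:corr}:}
Every matrix and every bilinear map in (\ref{bias}) is bounded and Lipschitz on
$\B$, uniformly in $n$. The sum has $p$ terms, so
\[
\|b(\wt)-b(\ts)\|\le\frac{Cp}{\sqrt n}\,\|\wt-\ts\|=O_p(p^{3/2}/n).
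\]
By (\ref{S}), $S_n-b(\wt)=d+Z+U+O_p(\kappa)$. Now apply (\ref{sq}), (\ref{kap}) and
Lemma~\ref{lem:clt}~i) with $a=d$. \qed

\bigskip
\noindent\textbf{Details for Remark \ref{rem:emp}:}
Form $N(\theta)$ from $Pj_\theta$ and $Pk_\theta$, and let $\widehat N$ be the matrix
formed from $P_nj_\theta$ and $P_nk_\theta$ at $\theta=\wt$. Lemma~\ref{lem:hess}
applies to $j_\theta$ and $k_\theta$. Thus, at $\theta=\wt$,
$(P_n-P)j_\theta=(P_n-P)j_{\ts}+O_p(\eps^2)=O_p(\eps)$, and similarly for
$k_\theta$. Taylor's formula gives
\[
\widehat N=N+DN[\wt-\ts]+\bar\Xi+O_p(\eps^2),\qquad \bar\Xi=O_p(\eps).
\]
Here $\Xi(x)$ is the derivative of $(J,K)\mapsto(M^TJ^{-1}KJ^{-1}M)^{-1/2}$ in the
direction $(j_{\ts}(x)-J,\,k_{\ts}(x)-K)$. It has mean zero. By (\ref{root}) and
Minkowski's inequality, $\|v^T\Xi(X)v'\|_4\le C$ for unit vectors $v,v'$.

Under $H_0$ the only change in Lemma~\ref{lem:exp} is that $\Xi(x)M^T\eta(x')$ is
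added to $h(x,x')$, with $b=n^{-1/2}Eh(X,X)$. Property (\ref{w}) is preserved, and so
are all the bounds derived from it. The added term is the same for $m_0$ and $m_2$,
and the identity in Case 1 holds for any estimate of $\Sigma$. So the proof of
Theorem~\ref{th:main} applies as written. \qed

\end{document}
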